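\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\upshape(\alph*),itemsep=1pt}

\newcommand{\Inst}{\mathrm{Inst}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\just}{\mathrel{\triangleright}}
\newcommand{\njust}{\mathrel{\not\triangleright}}
\newcommand{\Count}{\mathrm{\#count}}
\newcommand{\Ground}{\texttt{Ground}}
\newcommand{\GComp}{\texttt{GroundComponent}}
\newcommand{\GRule}{\texttt{GroundRule}}
\newcommand{\GR}{\texttt{GR}}
\newcommand{\Propagate}{\texttt{Propagate}}
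\newcommand{\Assemble}{\texttt{Assemble}}

\title{On the Correctness of Grounding with Recursive Aggregates:\\
A Short Proof and a One-Line Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Kaminski and Schaub's foundations of grounding states that their
algorithm, if it terminates on a safe program with recursive aggregates, preserves the
stable models and the well-founded model.
We give a short, self-contained proof, in which one induction along the components of the
program treats both semantics.
It needs no splitting theorem and no well-founded models of subprograms.
One line of the published pseudocode has to be repaired: we exhibit a four-rule program with
a non-monotone aggregate on which the printed version is incorrect.
For the repaired algorithm, we prove the result for all safe aggregate programs, with exactly
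the termination criterion and the output stated by Kaminski and Schaub.
For the printed version, we prove preservation of both semantics under a condition that holds,
for instance, when all aggregates are monotone.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A system for Answer Set Programming (ASP) usually works in two phases.
A grounder eliminates the variables of a logic program, and a solver searches for the stable
models of the result.
Grounders do not generate all instances of a rule.
They process the program one component at a time, keep track of atoms that are
\emph{certain} and atoms that are \emph{possible}, and omit whatever these two sets show to
be irrelevant.
Any answer of the solver relies on these omissions being sound.

\citet{ks23} formulate such an algorithm, modeled on the grounder \textit{gringo}, for safe
programs with function symbols and recursive aggregates.
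Their main result (Corollary~35) says that, upon termination, input and output have the same
stable models and the same well-founded model.
Their proof defines well-founded models relative to a context, establishes a splitting
theorem for them, and extends it to sequences of programs.
It then compares the sets computed by the grounder with the well-founded model of a sequence,
that model with the well-founded model of the whole program, and the latter with the stable
models.

We show that none of these intermediate models is needed.
Suppose that $i$ components have been processed, giving certain atoms $I_i$ and possible atoms
$J_i$, and let $U_i$ consist of all atoms whose predicates still have rules to come.
Then every stable model $Y$ satisfies
\begin{equation}\label{eq:intro}
I_i\subseteq Y\cap J_i \qquad\text{and}\qquad Y\subseteq J_i\cup U_i .
\end{equation}
The first inclusion implies the second, and together they imply the first for $i+1$.
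This induction uses only two properties of stable models, and the well-founded model shares
both of them.
After the last component, $U_i$ is empty, and the bounds show that the omitted rules and
aggregate elements are irrelevant to either semantics.

There is one respect in which the result cannot be proved as it was published.
Consider the program
\begin{equation}\label{eq:counter}
p\leftarrow\neg q\qquad
q\leftarrow\neg p\qquad
u\leftarrow\Count\{1:p\}\le 0\qquad
v\leftarrow\neg u .
\end{equation}
Its stable models are $\{p,v\}$ and $\{q,u\}$.
While computing certain atoms, the printed pseudocode collects only aggregate elements whose
conditions are certain.
It therefore sees an empty aggregate in the third rule, declares $u$ certain, and discards the
fourth rule.
The repair is to collect the elements whose conditions are possible as well.
This changes one line, and it makes the algorithm return precisely the program that
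\citet[Theorem~34]{ks23} specify as its output.
With this repair, we prove their termination criterion, their description of the output, and
their main result for all safe aggregate programs (Theorem~\ref{thm:main}).
These remarks concern the pseudocode; we make no claim about any implementation.

We proceed as follows.

Section~\ref{sec:foundations} recalls the two semantics.
Section~\ref{sec:aggregates} introduces aggregate programs, expresses both semantics by one
satisfaction relation, and isolates the two properties just mentioned.

Section~\ref{sec:dependency} contains the central argument.
It describes the run of a grounder by two conditions and shows that they guarantee a correct
output.

Section~\ref{sec:algorithms} checks these conditions for the repaired algorithm, and
Section~\ref{sec:refinements} examines the printed one.

Section~\ref{sec:related} discusses earlier work and the origin of the ideas we use, and
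Section~\ref{sec:conclusion} concludes.
All proofs are in Appendix~\ref{sec:proofs}.
The only external result they use is the Knaster--Tarski theorem.

\section{Foundations}\label{sec:foundations}

The definitions in this section are those of \citet{ks23}, who build on
\citet{truszczynski12}.

\subsection{Formulas and stable models}

\emph{Formulas} are built from atoms by conjunctions $\mathcal H^\wedge$ and disjunctions
$\mathcal H^\vee$ of possibly infinite sets $\mathcal H$ of formulas and by implications, with
finite nesting depth.
We write $\top$ for $\emptyset^\wedge$, $\bot$ for $\emptyset^\vee$, and $\neg F$ for
$F\to\bot$.
An \emph{interpretation} is a set of atoms, and satisfaction is classical.
An \emph{$\mathcal F$-program} $G$ is a set of rules $h\leftarrow F$ with an atom $h$ as head
and a formula $F$ as body; $H(G)$ is the set of its heads.

The \emph{reduct} $F^Y$ results from $F$ by replacing each maximal subformula that is false in
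$Y$ by $\bot$.
An interpretation $Y$ is a \emph{stable model} of $G$ if it is a minimal model of
$\{h\leftarrow F^Y\mid (h\leftarrow F)\in G\}$.

\subsection{Well-founded models}

By the Knaster--Tarski theorem \citep{tarski55}, a monotone operator $O$ on a complete lattice
has a least fixed point, which is also the least $x$ with $O(x)\le x$.

The \emph{\textsc{id}-reduct} $F_Y$ replaces each occurrence of an atom that lies in an odd
number of antecedents by $\top$ if the atom belongs to $Y$, and by $\bot$ otherwise.
For an $\mathcal F$-program $G$, let
\begin{align*}
T_G(X,Y)&=\{h\mid (h\leftarrow F)\in G,\ X\models F_Y\},\\
S_G(Y)&=\text{the least fixed point of }T_G(\cdot,Y),\\
W_G(X,Y)&=(S_G(Y),S_G(X)).
\end{align*}
Here $T_G$ is monotone in $X$ and antimonotone in $Y$; for the programs we need, this can be
read off Observation~\ref{obs:basic} and Lemma~\ref{lem:translation} below.
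Hence $W_G$ is monotone for the ordering in which $(X,Y)\le_p(X',Y')$ means $X\subseteq X'$
and $Y'\subseteq Y$.
Its least fixed point is the \emph{well-founded model} of $G$.

\section{Aggregate programs}\label{sec:aggregates}

Terms and atoms are now formed from variables, function symbols, and predicate symbols.
Ground terms are totally ordered and include the integers.
A \emph{literal} is an atom or a negated atom, and a \emph{comparison} has the form
$t_1\prec t_2$ with ${\prec}\in\{<,\le,>,\ge,=,\ne\}$.
An \emph{aggregate} has the form $f\{e_1,\dots,e_m\}\prec s$.
Its \emph{bound} $s$ is a term, and each \emph{element} $e$ consists of a tuple $H(e)$ of
terms and a finite set $B(e)$ of atoms, its \emph{condition}.
The function $f$ is one of $\Count$, $\mathrm{\#sum}$, $\mathrm{\#sum}^+$, and
$\mathrm{\#sum}^-$.
We only need that it maps sets of ground tuples to integers or $\pm\infty$, with
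$f(\emptyset)=0$.

A \emph{rule} $r$ has an atom $H(r)$ as head and a finite set $B(r)$ of literals, comparisons,
and aggregates as body.
It is \emph{normal} if it has no aggregates.
An \emph{aggregate program} is a finite set of rules.
A variable is \emph{global} in a rule if it has an occurrence outside the aggregate elements.
A rule is \emph{safe} if each global variable occurs in a positive literal of $B(r)$ and each
other variable of an element occurs in the condition of that element.
A program is safe or normal if all its rules are.

An \emph{instance} of a rule replaces its global variables by ground terms.
Instances, and the members of their bodies, are called \emph{closed}.
The set of instances of the rules in $P$ is $\Inst(P)$.
For a closed aggregate $a$ with function $f$, relation $\prec$, and bound $s$, let $E_a$ be the
set of ground instances of its elements, and let
\[
E_a[X]=\{e\in E_a\mid B(e)\subseteq X\}.
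\]
A set $D\subseteq E_a$ \emph{justifies} $a$, written $D\just a$, if
$f(\{H(e)\mid e\in D\})\prec s$ holds.
We call $a$ \emph{monotone} if supersets of justifying sets justify it.
An aggregate in a rule is monotone if it is so in every instance.
(Any sufficient test may be used here, with the remaining aggregates counted as non-monotone.)

There are two translations into formulas: the translation $\tau$ of \citet{ferraris11} and
\citet{gebser15a}, and the translation $\pi_K$ of \citet{ks23}, which depends on an
interpretation $K$.
Both keep literals and evaluate comparisons to $\top$ or $\bot$.
With $\tau(D)=\{B(e)^\wedge\mid e\in D\}$, they map a closed aggregate $a$ to
\begin{align}
\tau(a)&=\bigl\{\tau(D)^\wedge\to\tau(E_a\setminus D)^\vee
   \bigm| D\subseteq E_a,\ D\njust a\bigr\}^\wedge,\notag\\
\pi_K(a)&=\bigl\{\tau(D)^\wedge\to
   \{\tau(C)^\wedge\mid C\subseteq E_a[K]\setminus D,\ C\cup D\just a\}^\vee
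   \bigm| D\subseteq E_a[K],\ D\njust a\bigr\}^\wedge.\label{eq:pi}
\end{align}
Bodies become conjunctions, sets of closed rules are translated rule by rule, and a program
$P$ is translated as $\Inst(P)$.
We write $\pi$ for $\pi_K$ when $K$ contains all ground atoms.\footnote{For monotone $a$,
\citet{ks23} also shorten \eqref{eq:pi} to the conjunct for $D=\emptyset$, if there is one.
The shortened formula equals its \textsc{id}-reducts and holds in $X$ iff
$E_a[X\cap K]\just a$. By Observation~\ref{obs:basic}(b), Lemma~\ref{lem:translation} and all
later results hold for this variant too.}
As in their paper, the \emph{stable models of $P$} are those of $\tau(P)$, and the
\emph{well-founded model of $P$} is that of $\pi(P)$.

The following relation lets us work without these formulas.

\begin{definition}
Let $X$ and $Y$ be interpretations.

The pair $(X,Y)$ \emph{satisfies} a ground atom $p$ if $p\in X$, a ground literal $\neg p$ if
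$p\notin Y$, a ground comparison if it is true, and a closed aggregate $a$ if
\[
\text{for each $D\subseteq E_a[Y]$ there is some $C\subseteq E_a[X]$ with $C\cup D\just a$.}
\]
It satisfies a body if it satisfies each member.
We write $(X,Y)\models b$, and $X\models b$ for $(X,X)\models b$.
\end{definition}

No inclusion between $X$ and $Y$ is assumed.
The \emph{positive predicates} of a rule are those of its positive body literals and its
aggregates.
Its \emph{negative predicates} are those of its negated body literals and its non-monotone
aggregates.

\begin{observation}\label{obs:basic}
Let $g$ be an instance of a rule $r$, and let $a$ be a closed aggregate.

Then,
\begin{enumerate}
\item $(X,Y)\models B(g)$ is preserved when $X$ grows or $Y$ shrinks;
\item if $X=Y$ or $a$ is monotone, then $(X,Y)\models a$ iff $E_a[X]\just a$; and
\item whether $(X,Y)\models B(g)$ depends only on the atoms of $X$ over positive predicates of
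$r$ and the atoms of $Y$ over negative predicates of $r$.
\end{enumerate}
\end{observation}

We refer to (a) as \emph{monotonicity}.
A \emph{model} of a set $Q$ of closed rules is an interpretation $X$ that contains $H(g)$
whenever $g\in Q$ and $X\models B(g)$.
We put $Q[Y]=\{g\in Q\mid Y\models B(g)\}$.

\begin{lemma}\label{lem:translation}
Let $a$ be a closed aggregate, $Q$ a set of closed rules, and $K$, $X$, $Y$ interpretations.

Then,
\begin{enumerate}
\item $X\models\pi_K(a)_Y$ iff $(X\cap K,Y\cap K)\models a$; and
\item if $H(Q)\subseteq K$, then $Y$ is a stable model of $\tau(Q)$ iff it is a stable model of
$\pi_K(Q)$ iff it is a minimal model of $Q[Y]$.
\end{enumerate}
\end{lemma}

We write $T_Q$, $S_Q$, and $W_Q$ for the operators of $\pi(Q)$.
By part (a),
\[
T_Q(X,Y)=\{H(g)\mid g\in Q,\ (X,Y)\models B(g)\}.
\]

In the presence of non-monotone aggregates, a stable model $Y$ need not make $(Y,Y)$ a fixed
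point of $W_Q$.
The following weaker notion covers both stable models and such fixed points.

\begin{definition}
Let $Q$ be a set of closed rules.

A pair $(X,Y)$ of interpretations is \emph{founded} for $Q$ if
\begin{enumerate}[label=\upshape(F\arabic*)]
\item $T_Q(X,Y)\subseteq X$, and
\item $Y\subseteq Z$ for every interpretation $Z$ with $T_Q(Z,X\cap Z)\subseteq Z$.
\end{enumerate}
\end{definition}

The first condition provides lower bounds for $X$, and the second upper bounds for $Y$.

\begin{lemma}\label{lem:founded}
Let $Q$ be a set of closed rules.

Then, every fixed point of $W_Q$ is founded for $Q$, and so is $(Y,Y)$ whenever $Y$ is a
minimal model of $Q[Y]$.
\end{lemma}

\section{Dependency analysis}\label{sec:dependency}

We call a partition $(P_1,\dots,P_n)$ of an aggregate program $P$ \emph{positively ordered} if
no positive predicate of a rule in $P_i$ is the head predicate of a rule in $P_j$ with $j>i$.
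The \emph{refined instantiation sequences} of \citet{ks23} arise by ordering the strongly
connected components of the rule dependency graph topologically and doing the same inside each
component for the positive dependencies.
They are therefore positively ordered, and we use nothing else about them.

Throughout this section, we fix $P$ and a positively ordered partition.
For $0\le i\le n$, let $U_i$ be the set of all ground atoms over the head predicates of
$P_{i+1},\dots,P_n$.
Let $P_i'$ consist of the rules in $P_i$ that have no negative predicate among the head
predicates of $P_i,\dots,P_n$.
These are the rules from which the grounder derives certain atoms.
Observation~\ref{obs:basic}(c) gives
\begin{align}
(X\cup U_i,\,Y)\models B(g)&\iff(X,Y)\models B(g)&&\text{for }g\in\Inst(P_i),\label{eq:pos}\\
(X,\,Y\cup U_{i-1})\models B(g)&\iff(X,Y)\models B(g)&&\text{for }g\in\Inst(P_i').\label{eq:neg}
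\end{align}

For any aggregate program $N$, we define its \emph{applicable instances} and its
\emph{closure} by
\begin{align*}
\App_N(X,Y)&=\{g\in\Inst(N)\mid(X,Y)\models B(g)\},\\
\Cl_N(X,Y)&=\text{the least $Z\supseteq X$ with $H(\App_N(Z,Y))\subseteq Z$}.
\end{align*}
By the Knaster--Tarski theorem, this least set $Z$ exists and satisfies
\begin{equation}\label{eq:closure}
Z=X\cup H(\App_N(Z,Y)).
\end{equation}

A trace records the certain atoms $I_i$ and possible atoms $J_i$ known after component $i$,
along with the instances $R_i$ generated for that component.

\begin{definition}
A \emph{trace} is a sequence $(I_i,J_i,R_i)_{1\le i\le n}$ such that, with
$I_0=J_0=\emptyset$,
\begin{enumerate}[label=\upshape(T\arabic*)]
\item $I_{i-1}\subseteq I_i\subseteq\Cl_{P_i'}(I_{i-1},J_{i-1})$, and
\item $\App_{P_i}(J_i,I_i)\subseteq R_i\subseteq\Inst(P_i)$ and $J_i=J_{i-1}\cup H(R_i)$.
\end{enumerate}
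Its \emph{output} is $\bigcup_i\pi_{J_i}(R_i)$.
The \emph{exact trace} is given by
\[
I_i=\Cl_{P_i'}(I_{i-1},J_{i-1}),\qquad
J_i=\Cl_{P_i}(J_{i-1},I_i),\qquad
R_i=\App_{P_i}(J_i,I_i).
\]
\end{definition}

The exact trace is a trace by \eqref{eq:closure}.
Its last pair $(I_n,J_n)$ is the \emph{approximate model} of
\citet{ks23}.\footnote{They add to $X$ the least fixed point $L$ of
$Z\mapsto H(\App_N(X\cup Z,Y))$. This gives $\Cl_N(X,Y)$, since $X\cup L$ is closed under the
rules and every closed superset of $X$ is mapped into itself and so contains $L$.}

\begin{example}\label{ex:trace}
Let $P_1,\dots,P_4$ each contain one rule of \eqref{eq:counter}, in the given order.
Then $P_1'=\emptyset$, and $P_i'=P_i$ for $i>1$.
In the exact trace, every $I_i$ is empty and $J_i$ consists of the first $i$ heads.
In particular, $u\notin I_3$: the pair $(\emptyset,\{p,q\})$ does not satisfy the aggregate,
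because $D=\{1:p\}$ cannot be extended to a justifying set.
The output retains all four rules, with the aggregate translated to $\neg p$.
\end{example}

For a trace, we write $I=I_n$, $J=J_n$, $R=\bigcup_iR_i$, and $Z_i=J_i\cup U_i$.
Note that $Z_n=J=H(R)$.
The first lemma supplies the sets to which (F2) is applied.

\begin{lemma}\label{lem:closed}
Let $(I_i,J_i,R_i)_{1\le i\le n}$ be a trace.

Then, $H(\App_P(Z_i,I_i))\subseteq Z_i$ for $0\le i\le n$, and $\App_P(J,I)\subseteq R$.
\end{lemma}

The second is the invariant announced in \eqref{eq:intro}.
It applies to the full instantiation and to the generated instances alike.

\begin{lemma}\label{lem:bounds}
Let $(I_i,J_i,R_i)_{1\le i\le n}$ be a trace, $R\subseteq Q\subseteq\Inst(P)$, and $(X,Y)$ be
founded for $Q$.

Then, $I_i\subseteq X\cap J_i$ and $Y\subseteq Z_i$ for $0\le i\le n$.
In particular, $I\subseteq X$ and $Y\subseteq J$.
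\end{lemma}

Within these bounds no omitted instance is applicable, which leads to the next theorem.
It needs neither safety nor finiteness of the trace.

\begin{theorem}\label{thm:trace}
Let $G$ be the output of a trace for a positively ordered partition of an aggregate
program~$P$.

Then,
\begin{enumerate}
\item $I_i\subseteq J_i$ for all $i$;
\item $G$ and $P$ have the same stable models; and
\item $W_G$ and $W_{\pi(P)}$ have the same fixed points, so that $G$ and $P$ have the same
well-founded model.
\end{enumerate}
\end{theorem}

\section{Algorithms}\label{sec:algorithms}

It remains to show that the algorithm computes a trace.
We restate the three procedures of \citet{ks23} and point out the repair.
Since certain and possible atoms exchange roles between calls, we use neutral names:
positive literals are matched against $X$, and negated literals are tested against $Y$.

The procedure $\GRule(\sigma,L)$ instantiates a safe normal rule $r$.
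It takes a substitution $\sigma$ and a set $L\subseteq B(r)$, and it has $X$, $Y$, a further
interpretation $X'$, and a flag $\varphi$ as parameters.
\begin{itemize}
\item If $L\ne\emptyset$, it selects some $l\in L$ such that $l$ is an atom or $l\sigma$ is
ground. It returns the union of $\GRule(\sigma',L\setminus\{l\})$ over all \emph{matches}
$\sigma'$. For an atom $l$, these are the extensions of $\sigma$ to the variables of $l$ with
$l\sigma'\in X$. Otherwise, $\sigma$ is the only match if $(X,Y)\models l\sigma$, and there is
none if not.
\item If $L=\emptyset$, it returns $\{r\sigma\}$ if $\varphi$ is true or some positive body
literal of $r\sigma$ lies outside $X'$, and $\emptyset$ otherwise. We call this test the
\emph{filter}.
\end{itemize}
We write $\GR(N,X,Y,X',\varphi)$ for the union of the results over all $r\in N$, starting from
the identity substitution and $L=B(r)$.

\begin{lemma}\label{lem:rule}
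Let $N$ be a safe normal program, and let $X$, $Y$, $X'$ be finite interpretations.

Then, $\GR(N,X,Y,X',\varphi)$ terminates and returns the finitely many members of
$\App_N(X,Y)$ that pass the filter.
\end{lemma}

Aggregates are handled by rewriting a safe program $P$ into three safe normal programs.
Let $a$ be an occurrence of an aggregate $f\{\dots\}\prec s$ in $r\in P$.
Let $\vec x$ list the global variables of $r$ that occur in $a$, and let the \emph{side}
$B_0(r)$ be the body of $r$ without its aggregates.
The program $P^\alpha$ results from $P$ by replacing each such $a$ by a \emph{placeholder}
$\alpha_{a,r}(\vec x)$.
The programs $P^\epsilon$ and $P^\eta$ consist, respectively, of the rules
\[
r_a:\quad\epsilon_{a,r}(\vec x)\leftarrow f(\emptyset)\prec s\wedge B_0(r)
\qquad\text{and}\qquad
r_e:\quad\eta_{e,a,r}(H(e),\vec x)\leftarrow B(e)\wedge B_0(r)
\]
for all such $a$ and all elements $e$ of $a$.
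The new predicates are fresh.
Instances of rules in $P^\alpha$ correspond to instances of rules in $P$ via the same
substitution.

Let $G^\alpha$, $G^\epsilon$, and $G^\eta$ be sets of instances of these programs, and let
$\sigma$ map $\vec x$ to ground terms.
The elements \emph{collected} for $a\sigma$ are the ground elements $e\sigma\theta$ with
$r_e\sigma\theta\in G^\eta$.
Let $\Phi_{a,\sigma}$ be formula \eqref{eq:pi} for $a\sigma$, with the set of collected
elements in place of $E_{a\sigma}[K]$.
The function $\Propagate$ returns the placeholders $\alpha_{a,r}(\vec x\sigma)$ such that
\begin{enumerate}[label=\upshape(P\arabic*)]
\item some element is collected for $a\sigma$, or $G^\epsilon$ contains an instance of
$r_a\sigma$; and
\item $X\models(\Phi_{a,\sigma})_Y$.
\end{enumerate}
The function $\Assemble$ takes $G^\alpha$ and replaces comparisons by $\top$ and each
$\alpha_{a,r}(\vec x\sigma)$ by $\Phi_{a,\sigma}$.

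\begin{algorithm}[ht]
\caption{$\GComp(P,Y,X)$}\label{alg:component}
$G^\alpha,G^\epsilon,G^\eta,A',K',X'\gets\emptyset$;\quad $\varphi\gets\text{true}$\;
\Repeat{$X'=X$}{
  $K\gets X\cup Y$\label{line:K}\tcp*{printed version: $K\gets X$}
  $G^\epsilon\gets G^\epsilon\cup\GR(P^\epsilon,X,Y,X',\varphi)$\label{line:eps}\;
  $G^\eta\gets G^\eta\cup\GR(P^\eta,K,Y,K',\varphi)$\label{line:eta}\;
  $A\gets\Propagate(G^\epsilon,G^\eta,X,Y)$\;
  $G^\alpha\gets G^\alpha\cup\GR(P^\alpha,X\cup A,Y,X'\cup A',\varphi)$\label{line:alpha}\;
  $(\varphi,A',K',X',X)\gets(\text{false},A,K,X,X\cup H(G^\alpha))$\;
}
\Return $\Assemble(G^\alpha,G^\eta)$\;
\end{algorithm}

Algorithm~\ref{alg:component} grounds one component.
With $K\gets X$ in Line~\ref{line:K}, it is Algorithm~2 of \citet{ks23}, which we call the
\emph{printed version}.
The \emph{repaired version} differs only in matching the rules of $P^\eta$ against $X\cup Y$.
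The next lemma describes a round of the loop in either version.

\begin{lemma}\label{lem:round}
Let either version of Algorithm~\ref{alg:component} be called with a safe program $P$ and
finite interpretations, and let $M\subseteq\Inst(P)$ denote the instances corresponding to the
rules in $G^\alpha$.

Then,
\begin{enumerate}
\item each round terminates and leaves all sets finite;
\item a round with values $X$ and $K$ replaces $M$ by
$M\cup\{g\in\Inst(P)\mid X\models\pi_K(B(g))_Y\}$; and
\item if the loop ends, the result is $\pi_K(M)$ for the final values of $K$ and $M$.
\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:translation}(a), the test in (b) amounts to $(X,Y)\models B(g)$ once $K$
contains both $X$ and $Y$.
This is what the repair ensures.

\begin{proposition}\label{prp:component}
Let $P$ be a safe aggregate program, $X$ and $Y$ be finite interpretations, and
$Z=\Cl_P(X,Y)$.

Then, the repaired version of $\GComp(P,Y,X)$ terminates iff $Z$ is finite, and in that case
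it returns $\pi_{Z\cup Y}(\App_P(Z,Y))$.
\end{proposition}

\begin{algorithm}[ht]
\caption{$\Ground(P)$}\label{alg:program}
choose a refined instantiation sequence $(P_1,\dots,P_n)$ for $P$\;
$F,G\gets\emptyset$\;
\For{$i=1,\dots,n$}{
  $F\gets F\cup\GComp(P_i',H(G),H(F))$\;
  $G\gets G\cup\GComp(P_i,H(F),H(G))$\;
}
\Return $G$\;
\end{algorithm}

Algorithm~\ref{alg:program} makes two calls per component, the first for certain and the second
for possible atoms.
Like the original, it is defined for safe programs.

\begin{theorem}[Main result]\label{thm:main}
Let $P$ be a safe aggregate program, and let $\Ground$ use the repaired version of
Algorithm~\ref{alg:component}.
Let $(I_i,J_i,R_i)_{1\le i\le n}$ be the exact trace for the chosen sequence.

Then, $\Ground(P)$ terminates iff $I_n$ and $J_n$ are finite. If it terminates, then
\begin{enumerate}
\item it returns $\bigcup_i\pi_{J_i}(R_i)$; and
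\item $P$ and $\Ground(P)$ have the same stable models and the same well-founded model.
\end{enumerate}
\end{theorem}

Since $I_i\subseteq J_i$, Lemma~\ref{lem:translation}(a) shows that $\pi_{J_i}(R_i)$ consists of
the rules $h\leftarrow F$ of $\pi_{J_i}(P_i)$ with $J_i\models F_{I_i}$.
The termination criterion and (a) are thus the statement of Theorem~34 of \citet{ks23}, and
(b) is that of their Corollary~35.

\section{Refinements}\label{sec:refinements}

We now turn to the printed version and first confirm that it needs repair.

\begin{example}\label{ex:printed}
Run the printed version on the sequence of Example~\ref{ex:trace}.
After two components, $H(F)=\emptyset$ and $H(G)=\{p,q\}$.
The first call for $P_3'=P_3$ thus starts with $Y=\{p,q\}$ and $K=X=\emptyset$.
No element is collected, since $p\notin K$.
As $0\le0$ holds, $G^\epsilon$ is nonempty and (P1) is met.
The empty set justifies the aggregate, so the formula tested in (P2) is the empty conjunction.
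Hence $u$ enters $H(F)$.
The second call produces $u\leftarrow\neg p$, and both calls for $P_4$ reject
$v\leftarrow\neg u$.
The output is
\[
p\leftarrow\neg q\qquad q\leftarrow\neg p\qquad u\leftarrow\neg p .
\]
It has the stable model $\{p\}$ instead of $\{p,v\}$.
Its well-founded model is $(\emptyset,\{p,q,u\})$, whereas that of the input is
$(\emptyset,\{p,q,u,v\})$.
\end{example}

The gap in the published proof is in Proposition~32.
Its proof replaces $\pi(a)_Y$ by $\pi_X(a)_Y$ on the strength of Theorem~25, which assumes
$Y\subseteq X$.
This inclusion can fail when $X$ holds the certain and $Y$ the possible atoms.

Only the calls for certain atoms can cause harm, because the printed version always satisfies
(T2).
Theorem~\ref{thm:trace} therefore applies whenever (T1) holds too.

\begin{theorem}\label{thm:printed}
Let $P$ be a safe aggregate program on which $\Ground$ terminates with the printed version of
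Algorithm~\ref{alg:component}.
Assume that, at the start of each iteration $i$, every atom of $H(G)$ whose predicate occurs in
a non-monotone aggregate of $P_i'$ belongs to $H(F)$.

Then, $P$ and $\Ground(P)$ have the same stable models and the same well-founded model.
\end{theorem}

The assumption is vacuous if all aggregates are monotone.
It also holds if the predicates in non-monotone aggregates are defined by facts alone, since a
fact of $P_k$ belongs to $P_k'$ and enters $H(F)$ in iteration $k$.

\section{Related work}\label{sec:related}

The closest work is that of \citet{ks23}, to whom the translation $\pi_K$, the approximate
model, the algorithms, and the statement of the main result are due.
Theirs is the only earlier proof of this result that we know.
Lemmas~\ref{lem:founded}--\ref{lem:bounds} and Theorem~\ref{thm:trace} take the place of their
transfinite induction bounding stable models by the well-founded model (Theorem~7), their
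results on simplification (8--12), their theory of splitting (13--21), and their comparison of
approximate and well-founded models (26--29).
Several of those results are of independent interest, and we do not reprove them.
Our Lemmas~\ref{lem:rule} and~\ref{lem:round} and Proposition~\ref{prp:component} follow the
plan of their Propositions~31--33, with the set $K$ made explicit.
The algorithms go back to \citet{gebser15b}, whose propagation procedure already inspects both
certain and possible tuples, as the repair does.
The filter is the usual device of semi-naive evaluation \citep{abiteboul95}.

Evaluating bodies in pairs of interpretations is standard in approximation fixpoint theory
\citep{denecker00}, and has been studied for aggregates by \citet{pelov07} and
\citet{vanbesien21}.
Letting lower and upper bounds justify each other is the idea behind the alternating fixpoint
of \citet{vangelder93}.
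The set $Q[Y]$ is the reduct of \citet{faber04}.
Its agreement with $\tau$ in Lemma~\ref{lem:translation}(b) is known
\citep{ferraris11,harrison19}, and the remainder of that lemma reformulates and slightly extends
Proposition~23 and Theorem~25 of \citet{ks23}.
Condition (F2) is a variant of freedom from unfounded sets
\citep{vangelder91,leone97,faber05}, and the intersection argument in
Lemma~\ref{lem:founded} is familiar from that setting.
Our contribution is to use one such condition for both semantics, directly along the run of the
grounder.

For programs without aggregates, \citet{calimeri08} show that component-wise instantiation
preserves stable models, and \citet{brass01} justify bottom-up instantiation under the
well-founded semantics.
Requiring only a lower bound on the generated instances, as in (T2), resembles the embeddings
of \citet{calimeri19}.
More recently, \citet{vancaudenberg26} have certified grounding for first-order model expansion
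over finite domains, and \citet{higuera26} has formalized the stable model semantics, together
with a many-sorted grounder, in Lean.
These works concern other grounding procedures.

\section{Conclusion}\label{sec:conclusion}

The correctness of component-wise grounding follows from one invariant, which holds for every
founded pair and thus for stable and well-founded models alike.
Together with a direct reading of the pseudocode, it gives the main result of \citet{ks23} for
all safe aggregate programs, once aggregate elements are matched against both certain and
possible atoms.
Without this repair the result fails in general, but it remains true under the condition of
Theorem~\ref{thm:printed}.

Since traces are defined by inclusions, Theorem~\ref{thm:trace} also covers grounders that
derive fewer certain atoms or generate more instances.
For a grounder whose result has the form of the output of a trace, it suffices to check (T1)
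and (T2).

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Observation~\ref{obs:basic}]
Part (a) holds because $E_a[\cdot]$ is monotone.
For (b) from right to left, take $C=E_a[X]$.
From left to right, take $D=E_a[X]$ if $X=Y$, and $D=\emptyset$ if $a$ is monotone.
Part (c) follows from the definition and, for monotone aggregates, from (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:translation}]
\emph{Property (a).}
The \textsc{id}-reduct keeps the consequents in \eqref{eq:pi} and turns the antecedent for $D$
into a constant that is true iff $D\subseteq E_a[Y]$.
So $X\models\pi_K(a)_Y$ iff for each $D\subseteq E_a[Y\cap K]$ with $D\njust a$ there is some
$C\subseteq E_a[X\cap K]\setminus D$ with $C\cup D\just a$.
The restriction to $D\njust a$ can be dropped, since otherwise $C=\emptyset$ will do.
So can the requirement that $C$ avoid $D$, since $C$ may be replaced by $C\setminus D$.

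\emph{Property (b).}
Let $G$ be $\tau(Q)$ or $\pi_K(Q)$, and let $X\subseteq Y$.
If $F$ contains no implication, then $X\models F$ implies $Y\models F$, and structural induction
gives $X\models F^Y$ iff $X\models F$.
Hence
\[
X\models F^Y\iff X\models F\text{ and }Y\models F
\]
holds for such formulas and for implications between two of them.
This equivalence is inherited by conjunctions, so it holds for all bodies in $G$.
Thus $Y$ is a stable model of $G$ iff it is a minimal model of the set $G[Y]$ of rules in $G$
whose bodies it satisfies.

If $Y$ is a model of $G[Y]$, it contains all heads of $G[Y]$, and these heads alone form a model
of $G[Y]$. The same is true of $Q[Y]$.
Each of the three conditions in (b) therefore implies $Y\subseteq H(Q)\subseteq K$.
It now suffices to show that bodies and their translations have the same truth value in every
$X\subseteq K$.
Only a closed aggregate $a$ needs attention. Put $D_0=E_a[X]\subseteq E_a[K]$, so that
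$X\models a$ iff $D_0\just a$.
If $D_0\njust a$, then $X$ falsifies the conjunct for $D_0$ in either translation: its
antecedent is true, and each disjunct of its consequent requires an element outside $D_0$.
If $D_0\just a$, then any conjunct with a true antecedent belongs to some $D\subsetneq D_0$.
Its consequent is true, as witnessed by $C=D_0\setminus D$ for $\pi_K$ and by any member of this
set for $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:founded}]
Let $X=S_Q(Y)$ and $Y=S_Q(X)$. The first equation gives (F1).
If $T_Q(Z,X\cap Z)\subseteq Z$, then $T_Q(Z,X)\subseteq Z$ by monotonicity, so the second
equation gives $Y\subseteq Z$.

Let $Y$ be a minimal model of $Q[Y]$. Then $T_Q(Y,Y)=H(Q[Y])\subseteq Y$, which is (F1).
Suppose $T_Q(Z,Y\cap Z)\subseteq Z$, and let $g\in Q[Y]$ with $Y\cap Z\models B(g)$.
Then $H(g)\in Y$. By monotonicity, $(Z,Y\cap Z)\models B(g)$, so $H(g)\in Z$ as well.
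Thus $Y\cap Z$ is a model of $Q[Y]$, and minimality gives $Y\subseteq Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
The sets $I_i$ increase with $i$.
The sets $Z_i$ decrease, because $J_i\subseteq J_{i-1}\cup U_{i-1}$ and $U_i\subseteq U_{i-1}$.
Let $g\in\Inst(P_k)$ with $(Z_i,I_i)\models B(g)$.
If $k>i$, then $H(g)\in U_i$.
If $k\le i$, then $(Z_k,I_k)\models B(g)$ by monotonicity, and $(J_k,I_k)\models B(g)$ by
\eqref{eq:pos}. By (T2), $g\in R_k$ and $H(g)\in J_k\subseteq J_i$.
For $i=n$ only the second case occurs, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
For each $i$, the first inclusion implies the second.
Indeed, it gives $I_i\subseteq X\cap Z_i$, so that monotonicity and Lemma~\ref{lem:closed} yield
\[
T_Q(Z_i,X\cap Z_i)\subseteq T_Q(Z_i,I_i)\subseteq Z_i ,
\]
and (F2) applies.

We prove the first inclusion by induction. It is trivial for $i=0$.
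Let both inclusions hold for $i-1$.
All heads of instances of $P_i'$ lie in $U_{i-1}$, so (T1) gives
$I_i\subseteq I_{i-1}\cup U_{i-1}$.
Hence $Z_{i-1}$ contains both $I_i$ and $Y$.
Let $g\in\App_{P_i'}(X\cap J_i,J_{i-1})$.
By \eqref{eq:neg}, $(X\cap J_i,Z_{i-1})\models B(g)$, and by monotonicity,
\[
(J_i,I_i)\models B(g)\qquad\text{and}\qquad(X,Y)\models B(g).
\]
The former and (T2) give $g\in R_i\subseteq Q$ and $H(g)\in J_i$.
The latter and (F1) then give $H(g)\in X$.
As $X\cap J_i$ also contains $I_{i-1}$, it contains $\Cl_{P_i'}(I_{i-1},J_{i-1})$, and hence
$I_i$ by (T1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Put $Q=\Inst(P)$.
If $a$ is an aggregate in an instance of $P_i$, no atom of its conditions lies in $U_i$.
Since $J_i\subseteq J\subseteq J_i\cup U_i$, we get $E_a[J_i]=E_a[J]$.
Hence $G=\pi_J(R)$.

\emph{Property (a).}
Apply Lemma~\ref{lem:bounds} to the least fixed point of $W_Q$, which is founded by
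Lemma~\ref{lem:founded}.

\emph{Property (b).}
By Lemma~\ref{lem:translation}(b), we have to show that $Y$ is a minimal model of $Q[Y]$ iff it
is a minimal model of $R[Y]$.
Either assumption gives $I\subseteq Y\subseteq J$, by Lemmas~\ref{lem:founded}
and~\ref{lem:bounds}.
Then $Q[Y]\subseteq\App_P(J,I)\subseteq R$ by monotonicity and Lemma~\ref{lem:closed}, and so
$Q[Y]=R[Y]$.

\emph{Property (c).}
Let $X\subseteq J$. We always have $T_R(X,Y)\subseteq J$.
If $Y\subseteq J$, then $T_G(X,Y)=T_R(X,Y)$ by Lemma~\ref{lem:translation}(a).
If $I\subseteq Y$, then $T_Q(X,Y)=T_R(X,Y)$, since
$\App_P(X,Y)\subseteq\App_P(J,I)\subseteq R$.
Two monotone operators that map $J$ into itself and agree on its subsets have the same least
fixed point, because each least fixed point lies in $J$ and is thus fixed by the other operator.
Therefore,
\[
S_G(Y)=S_R(Y)\ \text{ if }Y\subseteq J,\qquad\qquad S_Q(Y)=S_R(Y)\ \text{ if }I\subseteq Y .
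\]
Fixed points of $W_G$ and of $W_R$ are pairs of subsets of $J=H(R)$, so these two operators have
the same fixed points.
If $(X,Y)$ is a fixed point of $W_Q$ or of $W_R$, then so is $(Y,X)$, and
Lemmas~\ref{lem:founded} and~\ref{lem:bounds} give $I\subseteq X$ and $I\subseteq Y$.
So $W_Q$ and $W_R$ have the same fixed points too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
In each call $\GRule(\sigma,L)$, the substitution $\sigma$ binds exactly the variables of the
positive literals in $B(r)\setminus L$.
If $L$ has no positive literal, then $r\sigma$ is ground by safety; so a selection is possible
whenever $L\ne\emptyset$.
We claim that the call returns those instances $r\theta$ with $\theta$ extending $\sigma$ and
$(X,Y)\models L\theta$ that pass the filter.
This is clear for $L=\emptyset$.
Otherwise, the selected $l$ satisfies $(X,Y)\models l\theta$ iff $\theta$ extends a match, and
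there are finitely many matches because $X$ is finite.
The claim, termination, and finiteness follow by induction on $|L|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Property (a).}
This follows from Lemma~\ref{lem:rule} by induction on the rounds.
For finite $G^\epsilon$ and $G^\eta$, only finitely many placeholders meet (P1), and the
formulas tested in (P2) are finite.

\emph{Property (b).}
The filter loses nothing.
An applicable instance that it rejects has its positive body in the set used in the previous
round.
As $Y$ never changes, the instance was applicable then and is, by induction, already stored.
So Lines~\ref{line:eps}, \ref{line:eta}, and~\ref{line:alpha} add all currently applicable
instances and no others.
Since $X$ and $K$ only grow, $\Propagate$ receives
$G^\epsilon=\App_{P^\epsilon}(X,Y)$ and $G^\eta=\App_{P^\eta}(K,Y)$.

Consider an instance $g=r\theta$ of $r\in P$.
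If its side does not hold in $(X,Y)$, then $g$ fails the test in (b), and its counterpart is not
applicable in Line~\ref{line:alpha}.
So assume that the side holds in $(X,Y)$, and hence in $(K,Y)$.
Let $a$ be an aggregate of $r$, and let $\sigma$ be the restriction of $\theta$ to $\vec x$.
Each element of $E_{a\sigma}[K]$ yields, together with $\theta$, a rule in $G^\eta$, and is thus
collected.
Conversely, each collected element has its condition in $K$.
So the collected elements are exactly $E_{a\sigma}[K]$, and
\begin{equation}\label{eq:collected}
\Phi_{a,\sigma}=\pi_K(a\sigma).
\end{equation}
Moreover, (P2) implies (P1): if no element is collected, then (P2) says that
$\emptyset\just a\sigma$, and in that case $r_a\theta\in G^\epsilon$.
Thus $\alpha_{a,r}(\vec x\sigma)\in A$ iff $X\models\pi_K(a\sigma)_Y$.
It follows that the counterpart of $g$ is applicable in Line~\ref{line:alpha} iff
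$X\models\pi_K(B(g))_Y$.

\emph{Property (c).}
The side of any $g\in M$ held when $g$ was added, and by monotonicity it holds in the last
round.
So the comparisons of $g$ are true, and \eqref{eq:collected} applies to its aggregates with the
final $K$.
Hence $\Assemble$ turns the counterpart of $g$ into $\pi_K(g)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:component}]
In each round $K=X\cup Y$.
By Lemmas~\ref{lem:round}(b) and~\ref{lem:translation}(a) and monotonicity, a round with value
$X$ sets $M$ to $\App_P(X,Y)$ and then adds $H(M)$ to $X$.
The values of $X$ are therefore finite subsets of $Z$ that contain the initial value.
They increase strictly until $H(\App_P(X,Y))\subseteq X$, that is, until $X=Z$.
So the loop ends iff $Z$ is finite, and Lemma~\ref{lem:round}(c) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that iteration $i$ starts with the finite sets $H(F)=I_{i-1}$ and $H(G)=J_{i-1}$.
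By Proposition~\ref{prp:component} and \eqref{eq:closure}, the first call terminates iff $I_i$ is
finite, and then $H(F)$ becomes $I_i$.
Likewise, the second call terminates iff $J_i$ is finite; then $H(G)$ becomes $J_i$, and $G$
receives $\pi_{J_i\cup I_i}(R_i)$.
This program is $\pi_{J_i}(R_i)$ by Theorem~\ref{thm:trace}(a).
As the sets $I_i$ and $J_i$ increase, induction gives the termination criterion and (a).
Part (b) now follows from Theorem~\ref{thm:trace}(b) and~(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:printed}]
Let $I_i$ and $J_i$ be the values of $H(F)$ and $H(G)$ after iteration $i$, and let $R_i$ be the
final set $M$ of the second call in that iteration.
Now $K=X$.
By Lemma~\ref{lem:translation}(a), the test in Lemma~\ref{lem:round}(b) asks that the side of $g$
hold in $(X,Y)$ and that its aggregates hold in $(X,Y\cap X)$.
By monotonicity, every $g$ with $(X,Y)\models B(g)$ passes it.
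The last round of the second call has $X=J_i$ and $Y=I_i$.
Hence (T2) holds, and the call returns $\pi_{J_i}(R_i)$.

In the first call, $X\supseteq I_{i-1}$ and $Y=J_{i-1}$.
By assumption, $Y\cap X$ and $Y$ have the same atoms over the predicates of the non-monotone
aggregates in $P_i'$.
With Observation~\ref{obs:basic}(b) for the monotone ones, the test is thus equivalent to
$(X,Y)\models B(g)$.
So $X$ never leaves $\Cl_{P_i'}(I_{i-1},J_{i-1})$, and (T1) holds.
Hence $\Ground(P)$ is the output of a trace, and Theorem~\ref{thm:trace} applies.
\end{proof}

\end{document}
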